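# The Cost of a Colluder in Parallel Multi-Party Summation

Claude

*Autonomous unpublished manuscript*

***Abstract*— The center update of *k*-means clustering on horizontally partitioned data is a sum of $n$ vectors of length $L$. We ask how many time steps each semi-honest colluder adds to this summation. In one step, either disjoint pairs of parties pass one field element each, or one party broadcasts one element. The schedule is fixed, the sum is published by broadcast, and privacy against $t$ colluders is perfect. Let $h=n-t\ge2$, and let the field have more than $\binom nt$ elements. If $h\ge 2L$, the optimal time is $t+3L+\log_2(n/L)$ up to an absolute additive constant, so a colluder costs one step whatever the length. This threshold is sharp. If $h<2L$, a colluder costs $\rho>1$ steps, where $\rho$ is the least number with $\sum_{i=1}^{h-1}\lfloor\rho i\rfloor\ge L(h-1)$. The optimal time is then $\rho t+3L+\log_2(n/L)$, with error $O(\rho)$ when $n\ge 2hL$ and $O(L)$ otherwise.**

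## I. Introduction

Organizations often want a statistic of their combined records without showing the records to one another. In many cases the statistic is a sum of vectors. The $k$-means algorithm is an example, since its new centers are obtained from the sum and the number of the points in each cluster.

Yu, Lee, Chang and Zhan [10] studied this computation in a parallel model where a party handles one package per unit of time and a broadcast occupies everybody. Using encryption, random vectors that sum to zero, round robins and trees, they updated $k$ centers in dimension $m$ in time $O(m(k+\log(n/k)))$. Their analysis treats a single curious party. If $t$ parties pool their views, more masks must be exchanged, and these compete with the data for time. How much time does each colluder cost?

Earlier works on private summation mostly count messages or symbols. Chor and Kushilevitz [1] showed that about $(t+1)n/2$ messages are necessary and sufficient for one coordinate. Repeating their protocol for $L$ coordinates costs $L$ steps per colluder. SwiftAgg+ [4] shares all coordinates together, but every party sends and receives at least $t+L-1$ shares, which costs two steps per colluder. Zhao and Sun [11] found the optimal size of symmetric pairwise keys given in advance. Recently Sun [7] proved that the optimal total communication for long vectors is $n(n-1)/(n-t)$ symbols per coordinate. These results do not determine the parallel time, or the communication at a prescribed length.

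We summarize our contributions as follows. Let $T$ be the optimal time in the model of Section II-B (fixed schedule, perfect privacy, sum published by broadcast) over a field with $q$ elements. Let $h=n-t\ge2$, and let $\rho$ be the least real number $\rho\ge1$ such that

$$\sum_{i=1}^{h-1}\lfloor \rho i\rfloor\ \ge\ L(h-1). \tag{1}$$

Put $\Phi=\rho t+3L+\log(n/L)$, with logarithms to base 2.

- Over every finite field, $T\ge\Phi-\rho-4$.
- If $h\ge 2L$, then $\rho=1$, and $\Phi-2\le T\le\Phi+15$ for $q>\binom nt$. We also give a weaker upper bound for smaller fields.
- If $h<2L$, then $\rho>1$. For $q>\binom nt$ we have $T\le\Phi+13$ when $n\ge 2hL$, and $T=\Phi+O(L)$ for all $n$.
- For fixed $h$ and $L$ with $h<2L$, and $q>\binom nt$, the optimal number of packages is $\rho\binom n2+O(n)$. The coefficient $\rho$ exceeds the coefficient $2L/h$ given by the rate in [7], unless $h$ divides $2L$.

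For example, with $L=3$ and $h=2,3,4,5,6$, a colluder costs $3,\ 2,\ \frac53,\ \frac43,\ 1$ steps respectively.

Section II gives the preliminaries. Section III proves the lower bounds and then treats many and few honest parties in turn. Section IV concludes.

## II. Preliminaries

### A. The center update as a summation

Given the current centers, a party can list, for each cluster, the sum and the number of its own points in that cluster. With fixed-point coordinates and a large enough prime field, this is a vector of length $L=k(m+1)$. The sum of these vectors determines the new centers.

We study this summation for arbitrary input vectors. Unlike [10], we use no encryption, and the cluster sizes are part of the public output.

### B. Communication model

Let $F$ be a field with $q$ elements. A *package* is one element of $F$. Party $v$ has an input $x_v\in F^L$ and a finite private random string, independent of the other strings. Following [10], we assume:

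- Every two parties have a link, which we take to be private.
- In a *sending step*, some disjoint pairs of parties each pass one package in one direction.
- In a *broadcast step*, one party gives one package to all, and nothing else is transmitted.

The schedule is fixed in advance, and local computation is free. A package may be any function of its sender's input, random string and previously received packages.

A protocol is *correct* if the broadcasts always determine $\sum_v x_v$. The *view* of a coalition consists of its random strings, the packages it receives and the broadcasts. A protocol is *$t$-private* if, for every coalition $C$ of at most $t$ parties, the view has the same distribution on any two inputs that agree on $C$ and have the same sum. The number $T$ is the least number of steps of a correct $t$-private protocol.

### C. Single round robin and independent transversals

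A *single round robin* on $N$ parties uses each edge of their clique once, in at most $N$ steps. More generally, by Vizing's theorem, the edges of a simple graph of maximum degree $D$ can be used in $D+1$ steps. See [8] for both facts.

We also use the theorem of Rado [6], in the form given by Perfect [5].

- Let $A_e$, $e\in E$, be finitely many finite nonempty sets of vectors. One can choose a vector from each $A_e$ so that the chosen vectors have rank at least $r$ if and only if, for every $J\subseteq E$,
$$\dim\operatorname{span}\bigcup_{e\in J}A_e+|E\setminus J|\ge r.$$

### D. The number $\rho$

From (1), we have $\rho\le L$, and $\rho=1$ exactly when $h\ge2L$. Suppose $h<2L$, and put $f(i)=\lceil\rho i\rceil-1$. This is the value of $\lfloor\rho' i\rfloor$ for $\rho'$ slightly below $\rho$. Minimality gives

$$\sum_{i=1}^{h-1}f(i)<L(h-1). \tag{2}$$

Hence $\rho i$ is an integer for some $1\le i<h$, so $\rho$ is rational with denominator less than $h$. Since $f(i)\ge\rho i-1$, (1) and (2) give

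$$2L\le\rho h<2L+2. \tag{3}$$

Equality on the left forces $\rho$ to be an integer.

## III. The Parallel Time of Private Summation

### A. Lower bounds

Fix a correct $t$-private protocol. Call every broadcast *useful*, and call a sent package useful if its receiver later transmits a useful package. No useful package depends on any other kind. We may therefore delete the others, keeping both correctness and privacy.

We begin with a doubling argument, familiar from broadcasting problems [2]. Suppose $L\le n$. Consider a final segment of the protocol with $B$ broadcasts and $R$ sending steps, in which $U$ packages are sent. We claim that if $B\ge L$ and $B+U\ge n$, then

$$B+R\ \ge\ \frac{2(B+U)}n+L+\log\frac nL-2. \tag{4}$$

Let $A_j$ be the set of parties that broadcast in the segment or send in one of its last $j$ sending steps. Every receiver in the $j$-th last sending step lies in $A_{j-1}$. Thus $|A_j|\le B2^j$, and that step carries at most $\min(B2^{j-1},n/2)$ packages.

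If $B\le n$, write $\log(n/B)=b+\xi$ with $b$ an integer and $0\le\xi<1$. We have $R\ge b$, because $n\le B+U\le B2^R$. Therefore $B+U\le B2^b+(R-b)n/2$, that is,

$$R\ge \frac{2(B+U)}n+\log\frac nB-\xi-2^{1-\xi}.$$

Now $\xi+2^{1-\xi}\le2$ by convexity, and $B-\log B$ is nondecreasing on the positive integers. This gives (4). If $B>n$, then $B+R\ge B+2U/n\ge2(B+U)/n+n-2$, and (4) follows from $n-\log n\ge L-\log L$.

Next we use privacy. Call an initial segment $\sigma$ of a transcript *consistent* with $x_v$ if some random string makes party $v$, on input $x_v$, behave as in $\sigma$. The segment can occur on an input exactly when it is consistent with every $x_v$. A complete transcript that can occur is consistent with only one input of each party, since changing one input changes the sum.

*The first $t$ sending steps exclude no input.* This is a timed version of the observation in [1] that every party needs $t+1$ partners. Let $\sigma$ be a possible initial segment containing at most $t$ sending steps. Party $v$ has at most $t$ partners in $\sigma$, so some other party $w$ is not a partner. Add any vector to $x_v$ and subtract it from $x_w$. By privacy, the partners of $v$ can still have the same view, and this view determines everything that $v$ transmits or receives in $\sigma$. So $\sigma$ is consistent with every input of every party. In particular, it is not a complete transcript.

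Take $\sigma$ to end with the $t$-th sending step, or to be empty if $t=0$. For every party and every input, fix a random string consistent with $\sigma$. The rest of the protocol still computes every sum, so it has at least $L$ broadcasts. Also, every party transmits at least $L$ packages in it. Otherwise, with the other inputs fixed, two of its inputs would give the same broadcasts. Thus $B+U\ge nL$, and (4) gives

$$T\ge t+3L+\log(n/L)-2\qquad(L\le n). \tag{5}$$

*Every $h$ parties exchange at least $L(h-1)$ packages.* This count appears in entropy form in [7]. Fix a view of the other $t$ parties that occurs on the zero input. It also occurs on all $q^{L(h-1)}$ inputs that vanish on these parties and sum to zero. The resulting transcripts are distinct, and they differ only in the packages sent among the $h$ parties.

Now let $h<2L$, and regard the sent packages as the edges of a multigraph. After a change of sign, we face the Turán problem for integer-weighted graphs of Füredi and Kündgen [3]. We include a short proof of the bound we need.

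Put $E_p=\sum_{i=1}^{p-1}f(i)$. We show that every $p\ge h$ vertices span more than $E_p$ edges. For $p=h$ this follows from (2). Suppose it holds for $p$ but fails for some $p+1$ vertices. By adding edges, assume that they span exactly $E_{p+1}$ edges. Since $f(i)+f(p-i)\ge f(p)-1$,

$$2E_{p+1}\ge 2f(p)+(p-1)(f(p)-1)>(p+1)(f(p)-1).$$

So one of these vertices has degree at least $f(p)$ among them. Deleting it leaves at most $E_p$ edges, a contradiction.

The whole protocol therefore sends

$$U>E_n\ge\rho\binom n2-(n-1) \tag{6}$$

packages. It follows that $T\ge\rho(n-1)+L+\log(n/L)-4$. Here we use (4) if $L\le n$, and $T\ge L+2U/n$ if $L>n$. Together with (3) and (5), this proves the following.

*Theorem 3.1:* Over every finite field, $T\ge\Phi-2$ if $h\ge2L$, and $T\ge\Phi-\rho-4$ if $2\le h<2L$. □

### B. A linear scheme

To meet these bounds, the packages that carry data must also serve as masks. We first describe a general scheme of this kind.

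Call the $L$ coordinates *colors*. A *plan* consists of:

- a nonempty set of *collectors* for each color $c$;
- for each party that does not collect $c$, one *arc* of color $c$ leading to a collector of $c$;
- a multigraph of *key edges*, oriented arbitrarily.

We call both arcs and key edges *edges*. Each edge $e$ has a *direction* $a_e\in F^L$. An arc of color $c$ has the $c$-th unit vector as its direction. The directions of the key edges are public and will be chosen later. For $e$ from $u$ to $v$, let $g_e\in(F^L)^n$ equal $-a_e$ at $u$, $a_e$ at $v$, and zero elsewhere.

**Algorithm 1: private summation along a plan.**

1) Each party $v$ sets $z_v=x_v$.
2) On each key edge $e$, the tail sends a fresh uniform $\mu_e\in F$. The two ends update their vectors so that $z$ increases by $\mu_eg_e$.
3) On each arc $e$ of color $c$, the tail $u$ sends the $c$-th entry $\mu_e$ of $z_u$. The same update is made.
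4) For each $c$, the collectors of $c$ add up their $c$-th entries, and the total is broadcast.

We discuss correctness, privacy and time below.

The updates preserve $\sum_vz_v$. After Step 3, the $c$-th entry is zero at every party that does not collect $c$. Hence the algorithm is correct.

For a set $H$ of parties, let $Z_H$ be the space of vectors in $(F^L)^n$ that vanish outside $H$ and sum to zero. Say that $H$ is *spanned* if the $g_e$ of the edges inside $H$ span $Z_H$. By duality, this means that every $y:H\to F^L$ satisfying

$$\langle y_u-y_v,a_e\rangle=0\quad\text{for all edges }e=uv\text{ inside }H \tag{7}$$

is constant.

Suppose all sets of $h$ parties are spanned. Since $h\ge2$, so are all larger sets. Let $x$ and $x'$ have the same sum and agree on a coalition $C$ of at most $t$ parties. Then $x-x'=\sum\lambda_eg_e$, where $\lambda$ vanishes on the edges that meet $C$. On input $x$, the vector $\mu$ is uniform among those for which $x+\sum\mu_eg_e$ vanishes at all non-collector entries. The map $\mu\mapsto\mu+\lambda$ is a bijection onto the corresponding set for $x'$. It preserves the packages on edges meeting $C$, and it preserves the final $z$, which determines Step 4. Thus the algorithm is $t$-private.

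Call $H$ *good* if it is spanned for some choice of key directions over an extension of $F$. As in [11], generic directions serve all good sets at once. For a good set of $h$ parties, some minor of order $L(h-1)$ is a nonzero polynomial in the entries of the key directions, of degree at most one in each entry. The product of $\binom nt$ such minors has degree at most $\binom nt$ in each entry. It is therefore nonzero at some point over $F$ if $q>\binom nt$. Hence, **if all sets of $h$ parties are good and $q>\binom nt$, Algorithm 1 can be made $t$-private.**

The next criterion uses the known relation between such spanning problems and unions of graphic matroids [9].

*Lemma 3.2:* Let $|H|=h$. Suppose that for every partition of $H$ into $p$ parts there are $L(p-1)$ edges joining different parts, among which the arcs of each color form a forest when the parts are contracted. Then $H$ is good.

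*Proof:* Apply the theorem of Section II-C to the edges inside $H$. For an arc let $A_e=\{g_e\}$. For a key edge let $A_e$ consist of the $L$ vectors $g_e$ obtained from the unit directions. Given $J$, take as parts the components formed by the key edges of $J$. Their sets $A_e$ span the space of vectors that sum to zero on every part, which has dimension $L(h-p)$. Each of the $L(p-1)$ given edges either lies outside $J$ or is an arc of $J$. These arcs are independent modulo that space, by the forest condition. So the condition of the theorem holds with $r=L(h-1)$. □

We will use the following *cyclic plan* on parties $0,\dots,N-1$, with an integer shift $s\ge0$ such that $2(s+L)\le N$.

- The integers $j\in[s,s+N+L-2]$ are *positions*. Position $j$ has color $j\bmod L$. Its *host*, party $j\bmod N$, collects that color.
- If $u$ does not collect $c$, its arc of color $c$ goes to the host of the position of color $c$ in the window $[u+s,u+s+L-1]$.
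- All other pairs of parties at circular distance at least $s$ are key edges.

Every arc has clockwise length less than $N/2$. So the edges form a simple regular graph, of degree $D=N-1$ if $s=0$ and $D=N+1-2s$ otherwise.

A party $u$ can host only the positions $u$ and $u+N$, so it has between $L-2$ and $L$ outgoing arcs. Each party hosts a position in the windows of exactly $L$ parties. For a given position $j$, the parties $u$ concerned lie among $L$ consecutive integers. Such a $u$ omits its arc only if $u\equiv j$ or $u+N\equiv j\pmod L$. So each party has between $L-4$ and $L$ incoming arcs. By Vizing's theorem, Steps 2 and 3 take at most

$$(D-2L+7)+(2L+1)=D+8$$

steps.

For Step 4, place the entries at the positions. If a party hosts two positions of the same color, put zero at the second. In one step, each of the last $L-1$ positions $j$ passes its entry to position $j-L$. The hosts involved are distinct because $N\ge2L$. Now each party holds one entry, and each color has at most $\lceil N/L\rceil$ holders. Adding in pairs takes $\lceil\log(N/L)\rceil$ steps, and $L$ broadcasts follow. The total time is at most

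$$D+L+\lceil\log(N/L)\rceil+9. \tag{8}$$

### C. Many honest parties

The cyclic plan uses the *long* chords of the circle. Their advantage is that, whichever parties are deleted, the survivors keep all long chords of their own smaller circle.

List a set $H$ of $h$ parties as $v_1<\dots<v_h$, and put $v_{i+h}=v_i+N$. We let the index $i$ stand for the party $v_i\bmod N$. For $1\le i\le h$ and $i<w<i+h$, the clockwise distance from $i$ to $w$ is at least $w-i$, and that from $w$ to $i$ is at least $h-(w-i)$. An arc from $i$ to $w$ has color $v_w\bmod L$.

We first treat $h\ge2L+5$. For later use we allow directions of dimension $d\ge L$, with the arcs keeping the first $L$ unit vectors.

*Lemma 3.3:* Let $d\ge L$, $h\ge2d+5$ and $s=\lceil h/2\rceil-d-2$. In the cyclic plan with shift $s$, every set of $h$ parties is good in dimension $d$.

*Proof:* For $1\le i\le h$ let $O(i)=[i+s,i+s+d+1]$. We have $s\ge1$ and $s+d+1<h/2$. So the pairs $(i,w)$ with $w\in O(i)$ are distinct edges of the plan, and none is an arc from $w$ to $i$.

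Label $(i,w)$ by the color $v_w\bmod L$ if $w$ is the first element of $O(i)$ with that residue. Otherwise label it by a new symbol $*_w$. The labels at a fixed $i$ are distinct. If $(i,w)$ is an arc, then $v_w$ and all earlier $v_{w'}$ with $w'\in O(i)$ lie in the window of $v_i$. Hence an arc is labeled by its own color.

Over an infinite extension of $F$, assign vectors to the labels so that the colors get their unit vectors and any $d$ of the vectors are independent. Use these vectors as directions, and let $y$ satisfy (7).

For $1\le i<h$, the sets $O(i)$ and $O(i+1)$ share $d+1$ elements $w$. The labels of $(i,w)$ and $(i+1,w)$ differ for at most one of them, namely the next element with the residue of $v_{i+s}$. For each of the others, the common direction $a$ satisfies

$$\langle y_i,a\rangle=\langle y_w,a\rangle=\langle y_{i+1},a\rangle.$$

This holds for $d$ independent directions, so $y_i=y_{i+1}$. Hence $y$ is constant. □

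This argument needs a few spare edges. At $h=2L$ there are none, because $\binom h2=L(h-1)$. The next lemma covers this case too.

*Lemma 3.4:* If $h\ge2L$, every set of $h$ parties is good in the cyclic plan with shift $0$.

*Proof:* Every pair of parties is an edge. We verify the condition of Lemma 3.2. Given a partition into $p$ parts, call the largest index in each part its *leader*. List the $Lp$ pairs $(i,w)$ with $i$ a leader and $i<w\le i+L$. Since $h-(w-i)\ge L$, a listed arc is directed from $i$ to $w$.

If $w\le h$, the pair leads to a part with a larger leader. Otherwise $w=\ell+h$ with $1\le\ell\le L$, and we say that the pair *wraps into* $\ell$. Wrapping arcs end at positions in $[N,N+L-2]$. So two of them have the same color exactly when they wrap into the same $\ell$.

Contract the parts. Each part has at most one outgoing listed arc of each color. Hence the cycles of one color, including loops, are directed and disjoint. Each contains a wrapping arc, so there is at most one cycle of each color.

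For each $\ell\in[1,L]$, remove from the list:

1) the arc wrapping into $\ell$ that lies on such a cycle, if there is one;
2) any key pair wrapping into $\ell$ that lies inside a part or repeats a listed edge.

There is at most one pair of the second kind. A pair inside a part comes from the leader of the part of $\ell$, and then $\ell$ is not a leader. A repetition requires $h=2L$ and the pairs $(\ell,\ell+L)$ and $(\ell+L,\ell+h)$. In that case the edge is a key edge and $\ell$ is a leader.

Suppose both removals occur for some $\ell$, and let $c$ be the color of the cycle. We find a replacement edge. The cycle leaves the part of $\ell$ by an arc of color $c$ from its leader $i$. Since $\ell$ collects $c$, it has no such arc, so $i\ne\ell$. The removed key pair is therefore $(i,\ell+h)$. It follows that the arc from $i$ does not wrap. Let it end at $\ell'$, where $i<\ell'\le h$.

The party $\ell'$ also collects $c$, and the cycle continues from its part, so $\ell'$ is not a leader. Thus the edge $\ell\ell'$ joins different parts and was not listed. An arc on it, in either direction, would have color $c$, which both ends collect. So it is a key edge, and we add it to the list. Different $\ell$ give different added edges, since $\ell$ is the smaller end.

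The net loss is at most one for each $\ell$. At least $L(p-1)$ distinct edges remain, all joining different parts, and no color has a cycle. □

Now take $N=n$. If $h\ge2L+5$, we use Lemma 3.3 with $d=L$, which gives $D\le t+2L+5$. If $2L\le h\le2L+4$, we use Lemma 3.4, which gives $D=n-1\le t+2L+3$. With (8) and Theorem 3.1 we obtain the following.

*Theorem 3.5:* If $n\ge t+2L$ and $q>\binom nt$, then
$$-2\ \le\ T-\big(t+3L+\lceil\log(n/L)\rceil\big)\ \le\ 14.\qquad\square$$

*More discussions:* For constant $t$, packages of $O(\log n)$ bits satisfy the condition on $q$. For large $t$, we can keep the packages short by spending a few more steps. Let $q>81$, and put

$$\Delta=\left\lceil\frac{2t+4L+10}{\log_3q-4}\right\rceil,\qquad d=L+\Delta,\qquad N_0=t+2d+5.$$

Then $q^\Delta\ge3^{2N_0}$. Suppose $n\ge N_0$, and split the parties into blocks of sizes in $[N_0,2N_0)$. In a block of size $N$, use the plan of Lemma 3.3 for sets of $N-t$ parties, but choose the key directions independently and uniformly from $F^L$.

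Consider such a set and a partition of it into $p\ge2$ parts. Let $\kappa$ key edges join different parts, and let the arcs impose $r$ independent conditions on functions that are constant on the parts. Lemma 3.3 implies $r+\kappa\ge d(p-1)$. Up to adding a constant, the expected number of solutions of (7) whose level sets are exactly these parts is at most

$$q^{L(p-1)-r-\kappa}\le q^{-\Delta(p-1)}.$$

There are at most $(p+1)^N\le3^{N(p-1)}$ choices of the set and the partition. The total expectation is at most $\sum_{p\ge2}3^{1-p}<1$. So for some choice of directions, all sets of $N-t$ parties in the block are spanned.

Join consecutive blocks by a matching of $N_0$ key edges, chosen so that any $N_0-t$ of its directions span $F^L$. Random directions fail to do so with probability at most $2^{N_0}q^{-\Delta}<1$. After any $t$ parties are deleted, a solution of (7) is constant on each block and equal on consecutive blocks. So the protocol is $t$-private.

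In each block $D\le t+2d+5$. The matchings add two steps to (8). Adding in pairs across blocks takes at most $\lceil\log(n/L)\rceil+1$ steps, since each color has at most $2n/L$ holders.

*Theorem 3.6:* If $q>81$ and $n\ge t+2L+2\Delta+5$, then $\Phi-2\le T\le\Phi+2\Delta+18$. In this range, $T=(1+o(1))\Phi$ as $q$ and $n$ tend to infinity. □

### D. Few honest parties

Let $h<2L$. Some pairs must now exchange several packages. We arrange this by nesting single round robins according to Euclid's algorithm. The edge count of the resulting multigraph belongs to the extremal problem of [3], and we claim no novelty for it. What we need in addition is a fast schedule and the partition condition of Lemma 3.2.

**Algorithm 2: nested round robin $\mathrm{RR}(\theta,V)$, for a rational $\theta>0$ and a set $V$ of parties.**

1) If $\theta=1$, the set $V$ plays a single round robin and is called a *final group*.
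2) If $\theta>1$, the set $V$ plays a single round robin and then runs $\mathrm{RR}(\theta-1,V)$.
3) If $\theta<1$, a subset $V'$ of size $\lceil\theta|V|\rceil$ plays a single round robin and is a final group. In parallel, the rest run $\mathrm{RR}(\theta',V\setminus V')$, where $\theta'=\theta/(1-\theta)$.

An empty set does nothing. The recursion ends, because the sum of the numerator and the denominator of $\theta$ decreases. The final groups partition $V$, and each party plays in its final group last. We prove three properties by induction.

*(P1) If a round robin on $N$ parties is allotted $N$ steps, the time is at most $\lceil\theta|V|\rceil$.* This is immediate in Steps 1 and 2. In Step 3 it follows from $\theta'|V\setminus V'|\le\theta|V|$.

*(P2) Any $p$ parties span at least $\sum_{i=0}^{p-1}\lfloor\theta i\rfloor$ edges.* Again only Step 3 needs an argument. There the number of edges is at least a sum of $p$ terms taken from the two sequences $(i)_{i\ge0}$ and $(\lfloor\theta' i\rfloor)_{i\ge0}$. For each positive integer $r$, these sequences together have

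$$r+\lceil r/\theta'\rceil=\lceil r/\theta\rceil$$

terms below $r$. So their sorted union is $(\lfloor\theta i\rfloor)_{i\ge0}$, which proves the claim.

*(P3) If $\theta=\alpha/\beta$ in lowest terms and $|V|\ge2\beta L$, every final group has at least $2L$ parties.* Step 2 preserves the denominator. In Step 3 we have $|V'|\ge2\alpha L$, $|V\setminus V'|\ge2(\beta-\alpha)L$ and $\theta'=\alpha/(\beta-\alpha)$.

Write $\rho=\gamma+\theta$, with an integer $\gamma\ge1$ and $0<\theta\le1$. On all $n$ parties, $\mathrm{RR}(\rho,\cdot)$ consists of $\gamma$ full round robins followed by $\mathrm{RR}(\theta,\cdot)$. Consider any plan that contains all its edges and uses the first $\gamma$ round robins as key edges. We show that every set $H$ of $h$ parties is good.

Partition $H$ into $p$ parts, and choose one representative from each. A full round robin has at least $\sum_{i=1}^{p-1}(h-i)$ edges between different parts, the minimum being attained when $p-1$ parts are singletons. Take all these edges, together with the edges of $\mathrm{RR}(\theta,\cdot)$ between representatives.

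The arcs of one color form disjoint stars, and contraction identifies no two representatives. So the forest condition holds. By (P2), the number of edges taken is at least

$$\sum_{i=1}^{p-1}\big(\gamma(h-i)+\lfloor\theta i\rfloor\big).$$

The terms are nonincreasing in $i$, because $\theta\le1\le\gamma$. For $p=h$ the sum equals $\sum_{i=1}^{h-1}\lfloor\rho i\rfloor$, which is at least $L(h-1)$. Hence the first $p-1$ terms sum to at least $L(p-1)$, and Lemma 3.2 applies.

It remains to place the arcs and count the steps. Suppose first that $n\ge2hL$. The denominator of $\rho$ is less than $h$, so by (P3) every final group has $N\ge2L$ parties. Replace its round robin by the cyclic plan with shift $0$, which has the same edges. All other edges are key edges. Every party then finishes its key edges before it uses its arcs.

A final group now needs at most $N+7$ steps in place of $N$. One more step leaves each party with one entry, and each color with at most $2n/L$ holders. By (P1) and (3),

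$$T\le\lceil\rho n\rceil+L+\lceil\log(n/L)\rceil+9\le\Phi+13.$$

If $n<2hL$, let all edges of $\mathrm{RR}(\rho,\cdot)$ be key edges, and add the arcs separately. For $n\ge2L$, the arcs of the cyclic plan with shift $0$ take at most $2L+1$ steps, and Step 4 is as before. For $n<2L$, give each color one collector, with at most $\lceil L/n\rceil$ colors per party. Then $2\lceil L/n\rceil$ round robins carry all arcs, in at most $6L$ steps. In both cases $T\le\Phi+O(L)$. With Theorem 3.1 and $\rho\le L$, we obtain the following.

*Theorem 3.7:* Let $2\le h<2L$ and $q>\binom nt$. Then $T=\Phi+O(L)$, with an absolute implied constant. If also $n\ge2hL$, then
$$-\rho-4\ \le\ T-\big(\rho t+3L+\log(n/L)\big)\ \le\ 13.\qquad\square$$

*More discussions:* Fix $h$ and $L$ with $h<2L$, and let $n$ grow, with $q>\binom nt$. By (P1), our protocol sends at most $\rho\binom n2+O(n)$ packages, and (6) shows that this is optimal up to $O(n)$. The rate in [7] corresponds to $\frac{2L}h\binom n2$ packages. By Section II-D, $\rho>2L/h$ unless $h$ divides $2L$. At all other such lengths, therefore, every protocol misses that rate by a constant factor for large $n$.

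## IV. Conclusion

We have determined the cost of a colluder for perfectly private summation with a fixed schedule, in the parallel model of [10] over large fields. It is one step when at least $2L$ parties are honest, and it is the rational number $\rho>1$ defined by (1) otherwise.

Three questions remain. For $h<2L$ and $n<2hL$, our bounds leave a gap of order $L$. Our key directions come from an existence argument, and we do not know whether the additive constant of Theorem 3.5 can be reached over fields of size polynomial in $n$ for all $t$. Finally, the exact time needed to publish the centers while hiding the cluster sizes is open.
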